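\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{framed,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\intK}{\mathrm{int}(\mathcal{K})}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{trace}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\CP}{C_{\mathsf{P}}}
\newcommand{\TV}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\tmix}{\tau_{\mathrm{mix}}}
\newcommand{\MAMLA}{\textsf{MAMLA}}

\title{\bf A short proof of fast mixing for the\\ Metropolis-adjusted Mirror Langevin algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

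\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the mixing time theorem of Srinivasan, Wibisono and Wilson for the Metropolis-adjusted Mirror Langevin algorithm, in both the strongly and the weakly convex case.
The analysis of the chain reduces to two derivatives.
One is taken along an interpolation between the numerator and the denominator of the acceptance ratio.
The other is that of a truncated proposal density with respect to its starting point.
A smoothing argument of Andrieu and Power, which we adapt and prove in full, then turns a Poincar\'e inequality for the target into a spectral gap.
No conductance bound or concentration inequality is needed, and the chain does not have to be made lazy.
The proof gives explicit constants and uses only three of the six original restrictions on the step size.
\end{abstract}

\section{Introduction}

Many distributions in statistics and machine learning live on a bounded region.
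Dirichlet distributions and uniform distributions on polytopes are familiar examples.
A sampler for such a distribution has to respect the boundary without being slowed down by it.

\begin{framed}
\noindent\textbf{The constrained sampling problem}~~
Given a compact convex set \(\K \subset \R^d\) with non-empty interior and a potential \(f\), produce a random point whose law is close to the distribution \(\Pi\) on \(\K\) with density \(\pi \propto e^{-f}\).
\end{framed}

The Mirror Langevin algorithm \citep{zhang} removes the boundary by mapping \(\intK\) onto \(\R^d\) with the gradient of a mirror function \(\phi\), and it takes Gaussian steps there.
The discretisation introduces a bias.
\citet{sww} remove this bias with a Metropolis-Hastings filter, and call the result the Metropolis-adjusted Mirror Langevin algorithm (\MAMLA{}).
Their main theorem bounds its mixing time when \(\phi\) is self-concordant and \(f\) is convex, smooth and Lipschitz relative to \(\phi\).
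The bound is logarithmic in the inverse error tolerance.

\subsubsection*{A summary of this work}

We reprove that theorem in a slightly stronger form (Theorem~\ref{thm:main}).
The proof has three steps.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item Every proposal whose Gaussian noise satisfies \(\|\xi\|^2 \le 2d\) is accepted with probability at least \(e^{-3}\).
\item Averaging over these proposals turns any bounded function into one with a controlled gradient.
\item The Poincar\'e inequality of the target, applied to this average, bounds both ends of the spectrum of the chain.
\end{enumerate}
The saving comes from asking little of the filter.
The original overlap argument needs nearly all proposals to be accepted.
Here a constant fraction suffices, so a crude deterministic estimate replaces the probabilistic analysis of the acceptance ratio.

\subsection{Related work}

The only earlier proof that we know of is the original one.
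It combines the conductance method of \citet{ls} with the isoperimetric inequalities of \citet{gopi} and \citet{lv}.
In later work, \citet{mapla} analyse a preconditioned Langevin sampler and observe that \MAMLA{} is such a sampler in the dual space.
We use these dual coordinates.

The closest work in method is that of \citet{ap}.
They show that a Markov chain inherits a Poincar\'e inequality from the Langevin diffusion if it dominates a multiple of a kernel with bounded Fisher information.
They also point out the role of cutoffs that vanish together with their first derivative.
Their applications are to random walk Metropolis and to chains that dominate a ball walk.
The strategy of steps 2 and 3 is theirs.
Their Theorem~2 concerns the Euclidean gradient and the top of the spectrum.
We run the argument in a Hessian metric, and we insert a sign in order to reach the bottom of the spectrum through the quadratic form used for that purpose by \citet{ds}.
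What is specific to this paper is the interpolation in Lemma~\ref{lem:accept}, the estimate for the mirror proposal in Lemma~\ref{lem:smooth}, and the resulting proof.

Other ingredients also have precedents.
\citet{chewi} use the Brascamp-Lieb inequality for mirror Langevin diffusions.
Barrier metrics are compared with the cross ratio by \citet{narayanan} and \citet{llv}.
Differentiating the metric along a proposed step is common in analyses of the Dikin walk; see for instance \citet{ck}.
Recent results for other samplers include spectral gaps for Hit-and-Run that bypass conductance \citep{kv}, and a high-accuracy mirror sampler that assumes exact simulation of the driftless mirror diffusion \citep{ccrz}.

\paragraph*{Organisation}
Section~\ref{sec:prelims} fixes the definitions.
Section~\ref{sec:algo} describes the algorithm, states the theorem and recovers the original statement from it.
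The proof occupies Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelims}

\paragraph*{Notation}
For a positive definite matrix \(A\) we write \(\|v\|_A^2 = v^\top A v\), and \(\|v\|\) is the Euclidean norm.
The derivative in the direction \(v\) is \(\partial_v\), and \(t_+ = \max\{t, 0\}\).

\subsection{Function classes}

The setting is that of \citet{sww}.
The mirror function \(\phi\) is of \emph{Legendre type}: it is differentiable and strictly convex on \(\intK\), and \(\|\nabla\phi\| \to \infty\) at the boundary.
Because \(\K\) is bounded, \(\nabla\phi\) is a bijection from \(\intK\) onto \(\R^d\) \citep[Cor.~13.3.1 and Thm.~26.5]{rock}.
The Hessian \(H = \nabla^2\phi\) is positive definite, as the algorithm requires.
Each condition below is imposed throughout \(\intK\).

\paragraph*{Self-concordance}
The function \(\phi\) is self-concordant with parameter \(\alpha\) if it is thrice differentiable and \(|\nabla^3\phi(x)[v,v,v]| \le 2\alpha\|v\|_{H(x)}^3\) for all \(v\).
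A standard equivalent form \citep[Appendix~1]{nn} is
\begin{equation}
\label{eq:sc}
|\nabla^3\phi(x)[v,w,w]| \le 2\alpha\,\|v\|_{H(x)}\|w\|_{H(x)}^2 \qquad \text{for all } v, w \in \R^d .
\end{equation}

\paragraph*{Relative convexity, smoothness and Lipschitz continuity}
Let \(\mu, \lambda, \beta \ge 0\).
Relative to \(\phi\), a differentiable function \(f\) is \(\mu\)-convex if \(f - \mu\phi\) is convex, \(\lambda\)-smooth if \(\lambda\phi - f\) is convex, and \(\beta\)-Lipschitz if \(\|\nabla f(x)\|_{H(x)^{-1}} \le \beta\).

\paragraph*{Symmetric barrier}
Let \(\mathcal{E}_x(r) = \{x' : \|x' - x\|_{H(x)} \le r\}\).
Following \citet{llv}, \(\phi\) is a symmetric barrier with parameter \(\nu\) if \(\mathcal{E}_x(1) \subseteq \K \cap (2x - \K) \subseteq \mathcal{E}_x(\sqrt{\nu})\).

\subsection{Markov chains, Poincar\'e inequalities and mixing time}

Let \(\Pi_k\) be the law of a Markov chain after \(k\) steps.
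Its \(\delta\)-mixing time \(\tmix(\delta; \Pi_0)\) is the least \(k \ge 0\) for which \(\TV(\Pi_k, \Pi) = \sup_A |\Pi_k(A) - \Pi(A)| \le \delta\).
The start is \emph{\(M\)-warm} if \(\Pi_0(A) \le M\,\Pi(A)\) for all measurable \(A\).
We write \(\chi^2(\Pi_k \,\|\, \Pi) = \Var_\Pi(d\Pi_k/d\Pi)\).

The target satisfies a \emph{mirror Poincar\'e inequality} with constant \(\CP\) if
\begin{equation}
\label{eq:PI}
\Var_\Pi(u) \le \CP\, \E_\Pi \|\nabla u\|_{H^{-1}}^2
\end{equation}
for every bounded, locally Lipschitz function \(u\) on \(\intK\).

\section{Metropolis-adjusted Mirror Langevin algorithm}
\label{sec:algo}

Fix a step size \(h > 0\).
From \(x \in \intK\), one iteration of \MAMLA{} does the following.
\begin{enumerate}
\item Draw \(\xi \sim \mathcal{N}(0, I_d)\) and define the proposal \(x'\) by
\[
\nabla\phi(x') = \nabla\phi(x) - h\nabla f(x) + \sqrt{2h}\, H(x)^{1/2}\xi .
\]
\item Writing \(\hat p_x\) for the density of \(x'\), move to \(x'\) with probability
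\(\min\bigl\{1, \frac{\pi(x')\hat p_{x'}(x)}{\pi(x)\hat p_x(x')}\bigr\}\), and otherwise stay at \(x\).
\end{enumerate}
The filter makes this chain reversible with respect to \(\Pi\).

\subsection{Mixing time analysis}

We work under the original assumptions.
\begin{itemize}
\setlength{\itemsep}{0pt}
\item[\((\mathbf{A}_1)\)] \(\phi\) is self-concordant with parameter \(\alpha\).
\item[\((\mathbf{A}_2)\)] \(f\) is \(\mu\)-convex and \(\lambda\)-smooth relative to \(\phi\).
\item[\((\mathbf{A}_3)\)] \(f\) is \(\beta\)-Lipschitz relative to \(\phi\).
\item[\((\mathbf{A}_4)\)] \(\phi\) is a symmetric barrier with parameter \(\nu\).
\end{itemize}

\begin{theorem}
\label{thm:main}
Assume \((\mathbf{A}_1)\)--\((\mathbf{A}_3)\), and let the step size \(h > 0\) satisfy
\begin{equation}
\label{eq:step}
h \cdot \max\{\alpha^2 d^3,\ \lambda d,\ \beta^2\} \le \frac{1}{81} .
\end{equation}
If \(\mu > 0\), set \(\CP = 1/\mu\).
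If \(\mu = 0\), assume also \((\mathbf{A}_4)\) and set \(\CP = 16\nu\).
Let \(N = 324\,(1 + 36\,\CP/h)\).
Then, for every \(M\)-warm \(\Pi_0\) and every \(\delta \in (0,1)\), \MAMLA{} satisfies
\[
\chi^2(\Pi_k \,\|\, \Pi) \le e^{-2k/N}\chi^2(\Pi_0 \,\|\, \Pi) \quad (k \ge 0),
\qquad
\tmix(\delta; \Pi_0) \le N \log\frac{\sqrt{M}}{\delta} .
\]
\end{theorem}

The proof is in Section~\ref{sec:complete}.
The original statement is an immediate consequence.

\begin{corollary}[{\citealp[Thm.~3.1]{sww}}]
Assume \((\mathbf{A}_1)\)--\((\mathbf{A}_3)\), and put \(\bar\alpha = \max\{1, \alpha\}\) and \(\gamma = \lambda/2 + \alpha\beta\).
There are universal constants \(C^{(1)}, \dots, C^{(5)} > 0\) such that, whenever
\[
0 < h \le \min\left\{1,\ \frac{C^{(1)}}{\alpha^2 d^3},\ \frac{C^{(2)}}{d\gamma},\ \frac{C^{(3)}}{\alpha^{4/3}\beta^{2/3}},\ \frac{C^{(4)}}{\beta^{2/3}\gamma^{2/3}},\ \frac{C^{(5)}}{\beta^2}\right\},
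\]
the following holds for every \(M\)-warm \(\Pi_0\) and \(\delta \in (0,1)\):
\[
\tmix(\delta; \Pi_0) =
\begin{cases}
\mathcal{O}\bigl(\max\{1, \bar\alpha^4/(\mu h)\} \cdot \log(\sqrt{M}/\delta)\bigr) & \text{if } \mu > 0, \\[2pt]
\mathcal{O}\bigl(\max\{1, \nu\bar\alpha^2/h\} \cdot \log(\sqrt{M}/\delta)\bigr) & \text{if } \mu = 0 \text{ and } (\mathbf{A}_4) \text{ holds.}
\end{cases}
\]
\end{corollary}

\begin{proof}
Take any \(C^{(1)}, C^{(5)} \le 1/81\) and \(C^{(2)} \le 1/162\), with \(C^{(3)}\) and \(C^{(4)}\) arbitrary.
(The constants in the original proof are in this range.)
Since \(\lambda \le 2\gamma\), condition \eqref{eq:step} holds.
Now apply Theorem~\ref{thm:main} and use \(\bar\alpha \ge 1\).
\end{proof}

\subsubsection{A discussion of the result in Theorem~\ref{thm:main}}

Table~\ref{tab:compare} lists what each proof uses.
The dependence on \(d\) is the same in both.
The factors of \(\bar\alpha\) and three of the restrictions on \(h\) do not arise here.
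Also, the Lov\'asz-Simonovits bound in the original proof is a statement about lazy chains, whereas \MAMLA{} has no lazy step.
Our argument controls the negative spectrum directly, so it applies to the algorithm as written.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.2\linewidth}p{0.41\linewidth}p{0.29\linewidth}}
\toprule
Task & \citet{sww} & This paper \\
\midrule
Acceptance ratio & Five-term expansion, Bregman commutator identity, two tail bounds & One derivative (Lemma~\ref{lem:accept}) \\
Varying the start & Pinsker's inequality, Gaussian KL formula, Hessian comparison estimates & One derivative (Lemma~\ref{lem:smooth}) \\
Deducing mixing & Conductance lemmas, Lov\'asz-Simonovits theorem & The inequalities \eqref{eq:gap} \\
Geometry, \(\mu > 0\) & Isoperimetry on Hessian manifolds, comparison of distances & Brascamp-Lieb inequality \\
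Geometry, \(\mu = 0\) & Cross-ratio isoperimetry & The same, with Cheeger's inequality \\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\end{table}

\section{Proofs}
\label{sec:proofs}

We state three lemmas in Section~\ref{sec:lemmas}, deduce the theorem in Section~\ref{sec:complete}, and prove the lemmas in Section~\ref{sec:lemma-proofs}.
The hypotheses of Theorem~\ref{thm:main} are in force throughout.
The reader may take \(f \in C^2\) and \(\phi \in C^3\).
Appendix~\ref{app} explains why the same computations hold without this extra regularity.

\subsection{Results for the spectral gap using smoothing}
\label{sec:lemmas}

The first lemma concerns only the target.

\begin{lemma}
\label{lem:PI}
Inequality \eqref{eq:PI} holds with the constant \(\CP\) of Theorem~\ref{thm:main}.
\end{lemma}

We study the chain in the dual coordinate \(y = \nabla\phi(x) \in \R^d\).
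Define
\[
G(y) = H(x)^{-1}, \qquad F(y) = f(x), \qquad b(y) = \nabla f(x),
\]
and write \(\langle v, w\rangle_y = v^\top G(y) w\) and \(\|v\|_y = \|v\|_{G(y)}\).
The Jacobian of \(y \mapsto x\) is \(G\), so \(\partial_v G = -G\,\nabla^3\phi[Gv]\,G\) and \(\partial_v b = \nabla^2 f\, Gv\).
Moreover \(\|Gv\|_{H(x)} = \|v\|_y\), and \((\mathbf{A}_2)\) gives \(0 \preceq G^{1/2}\nabla^2 f\, G^{1/2} \preceq \lambda I\).
Together with \eqref{eq:sc} and \((\mathbf{A}_3)\), this yields
\begin{equation}
\label{eq:dual}
\begin{gathered}
|w^\top (\partial_v G) w| \le 2\alpha\|v\|_y\|w\|_y^2, \qquad |\partial_v \log\det G| \le 2\alpha d\,\|v\|_y, \\
\partial_v F = \langle b, v\rangle_y, \qquad \|b\|_y \le \beta, \qquad \|\partial_v b\|_y \le \lambda\|v\|_y .
\end{gathered}
\end{equation}
The second bound follows by summing the first over a \(G\)-orthonormal basis, because \(\partial_v\log\det G = \tr(G^{-1}\partial_v G)\).

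In these coordinates the target and the proposal have densities
\[
\rho(y) \propto e^{-F(y)}\det G(y), \qquad
p_y(z) \propto \sqrt{\det G(y)}\; e^{-s(y,z)/2}, \qquad
s(y,z) = \frac{\|z - y + h\,b(y)\|_y^2}{2h},
\]
with normalising constants that depend on neither \(y\) nor \(z\).
The proposal generated by the noise \(\xi\) has \(s(y,z) = \|\xi\|^2\).
The Jacobians cancel in the acceptance ratio, which equals \(\rho(z)p_z(y)/(\rho(y)p_y(z))\).
By the chain rule, \eqref{eq:PI} becomes \(\Var_\rho(u) \le \CP\,\E_\rho\|\nabla u\|_{G^{-1}}^2\).

\begin{lemma}
\label{lem:accept}
If \(s(y,z) \le 2d\), then \(\rho(z)p_z(y) \ge e^{-3}\rho(y)p_y(z)\).
\end{lemma}

We truncate the proposal to this region by setting
\[
q_y(z) = \frac{1}{Z}\, p_y(z)\left(1 - \frac{s(y,z)}{2d}\right)_+^2,
\qquad
Z = \E\left(1 - \frac{\|\xi\|^2}{2d}\right)_+^2 \ge \frac14 .
\]
The bound on \(Z\) is Jensen's inequality with \(\E\|\xi\|^2 = d\).
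Each \(q_y\) is a probability density, and \(Z\) does not depend on \(y\).

\begin{lemma}
\label{lem:smooth}
Let \(g\) be bounded and measurable.
Then \(u(y) = \int g(z)q_y(z)\,dz\) is locally Lipschitz, and at almost every \(y\),
\[
\|\nabla u(y)\|_{G(y)^{-1}}^2 \le \frac{36}{h}\int (g(z) - c)^2 q_y(z)\,dz \qquad \text{for all } c \in \R .
\]
\end{lemma}

\subsection{Complete proof of Theorem~\ref{thm:main}}
\label{sec:complete}

\begin{proof}
Let \(\T_y\) be the law of one step of \MAMLA{} from \(y\), and let \(Tg(y) = \int g\,d\T_y\).
By reversibility, \(T\) is self-adjoint on \(L^2(\rho)\), and it preserves the subspace of mean-zero functions.
We have \(q_y \le 4p_y\), and \(q_y\) vanishes outside the region of Lemma~\ref{lem:accept}.
Since \(4e^3 < 81\),
\begin{equation}
\label{eq:dom}
q_y(z)\,dz \le 81\,\T_y(dz) .
\end{equation}

Fix a bounded \(g\) with \(\E_\rho\, g = 0\) and a sign \(\sigma \in \{-1, 1\}\).
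Let \(u\) be as in Lemma~\ref{lem:smooth}, and put
\[
D(y) = \int (g(z) - \sigma g(y))^2 q_y(z)\,dz .
\]
Jensen's inequality gives \((u - \sigma g)^2 \le D\).
Lemma~\ref{lem:smooth} with \(c = \sigma g(y)\) gives \(\|\nabla u\|_{G^{-1}}^2 \le 36D/h\).
Using Lemma~\ref{lem:PI} and then \eqref{eq:dom},
\begin{equation}
\label{eq:gap}
\begin{aligned}
\E_\rho\, g^2 = \Var_\rho(\sigma g)
&\le 2\,\E_\rho (u - \sigma g)^2 + 2\Var_\rho(u)
\le 2\left(1 + \frac{36\,\CP}{h}\right)\E_\rho D \\
&\le \frac{N}{2}\iint (g(z) - \sigma g(y))^2\,\T_y(dz)\,\rho(y)\,dy
= N\bigl(\E_\rho\, g^2 - \sigma\,\E_\rho[g\,Tg]\bigr).
\end{aligned}
\end{equation}
The last equality uses the stationarity of \(\rho\).
The two signs together give \(|\E_\rho[g\,Tg]| \le (1 - 1/N)\,\E_\rho\, g^2\).
Bounded functions are dense and \(T\) is self-adjoint, so \(T\) has norm at most \(1 - 1/N \le e^{-1/N}\) on mean-zero functions.

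Let \(1 + g_0\) be the density of the initial law relative to \(\rho\).
By reversibility, the relative density after \(k\) steps is \(1 + T^k g_0\), which proves the \(\chi^2\) bound.
Warmness gives \(\E_\rho\, g_0^2 \le M\).
Hence, for \(k = \lfloor N\log(\sqrt{M}/\delta)\rfloor\),
\[
\TV(\Pi_k, \Pi) = \tfrac12\,\E_\rho|T^k g_0| \le \tfrac12\sqrt{M}\,e^{-k/N} \le \tfrac12\,e^{1/N}\delta \le \delta . \qedhere
\]
\end{proof}

\subsection{Proofs of the results in Section~\ref{sec:lemmas}}
\label{sec:lemma-proofs}

Lemma~\ref{lem:PI} follows from three classical inequalities, none of which involves a Markov chain.
The first serves the case \(\mu > 0\), and the other two serve the case \(\mu = 0\).

\begin{proposition}[{\citealp{bl}; see also \citealp{bobled}}]
\label{prop:BL}
Let a probability measure have density proportional to \(e^{-V}\) on an open convex set, where \(V \in C^2\) and \(\nabla^2 V \succ 0\).
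Then \(\Var(u) \le \E\|\nabla u\|_{(\nabla^2 V)^{-1}}^2\) for all bounded, locally Lipschitz \(u\).
\end{proposition}

For distinct \(x, x' \in \intK\), parametrise the chord of \(\K\) through them by arc length as \([0, \ell]\), with \(x\) and \(x'\) at positions \(r < r'\).
Their \emph{cross ratio} is \(\CR(x,x') = \frac{(r' - r)\,\ell}{r\,(\ell - r')}\).

\begin{proposition}[\citealp{lv}]
\label{prop:LV}
Let \(\Pi\) be log-concave with support \(\K\), and let \(A, B \subseteq \intK\) be disjoint measurable sets with \(\CR(x,x') \ge t\) for all \(x \in A\) and \(x' \in B\).
Then \(\Pi(\K \setminus (A \cup B)) \ge t\,\Pi(A)\,\Pi(B)\).
\end{proposition}

Let \(d_\phi\) be the Riemannian distance on \(\intK\) defined by \(H\), and let \(A_\varepsilon = \{x : d_\phi(x, A) < \varepsilon\}\).

\begin{proposition}[{\citealp{cheeger}; for general metric spaces, \citealp{bh}}]
\label{prop:Cheeger}
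Suppose that \(\kappa > 0\) and that \(\liminf_{\varepsilon \downarrow 0}\Pi(A_\varepsilon \setminus A)/\varepsilon \ge \kappa\min\{\Pi(A), 1 - \Pi(A)\}\) for all Borel sets \(A \subseteq \intK\).
Then \eqref{eq:PI} holds with \(\CP = 4/\kappa^2\).
\end{proposition}

\subsubsection{Proof of Lemma~\ref{lem:PI}}

\begin{proof}
If \(\mu > 0\), apply Proposition~\ref{prop:BL} with \(V = f\) and use \(\nabla^2 f \succeq \mu H\).

Now assume \((\mathbf{A}_4)\), and take a chord as above, with unit direction \(v\).
From position \(t \in [r, r']\) one can move a distance \(\min\{t, \ell - t\}\) in both directions within \(\K\).
So at that position,
\[
\|v\|_H \le \frac{\sqrt\nu}{\min\{t, \ell - t\}} \le \frac{\sqrt\nu\,\ell}{t(\ell - t)} \le \frac{\sqrt\nu\,\ell}{r(\ell - r')} .
\]
Integrating over \([r, r']\) gives \(d_\phi \le \sqrt\nu\,\CR\).
Since \(f\) is convex, Proposition~\ref{prop:LV} applies to \(A\) and \(\intK \setminus A_\varepsilon\).
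It shows that \(m = \Pi(A_\varepsilon \setminus A)\) satisfies
\[
m \ge \frac{\varepsilon}{\sqrt\nu}\,\Pi(A)\bigl(1 - \Pi(A) - m\bigr),
\qquad\text{and hence}\qquad
\frac{m}{\varepsilon} \ge \frac{\Pi(A)(1 - \Pi(A))}{\sqrt\nu + \varepsilon} .
\]
Proposition~\ref{prop:Cheeger} with \(\kappa = 1/(2\sqrt\nu)\) now gives \(\CP = 16\nu\).
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:accept}}

\begin{proof}
Let \(v = z - y\), which we may assume is non-zero.
We move the base point from \(y\) to \(z\) while reversing the sign of the drift.
For \(t \in [0,1]\), put
\[
y_t = y + tv, \qquad w_t = v + (1 - 2t)\,h\,b(y_t), \qquad
L(t) = -F(y_t) + \frac32\log\det G(y_t) - \frac{\|w_t\|_{y_t}^2}{4h} .
\]
Up to a common additive constant, \(L(0) = \log(\rho(y)p_y(z))\) and \(L(1) = \log(\rho(z)p_z(y))\).
It therefore suffices to show that \(|L'| \le 3\).

By \eqref{eq:step}, we have \(h\beta \le \frac19\sqrt{hd}\) and \(\alpha \le \frac{1}{9\sqrt{hd}}\).
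The hypothesis gives \(\|v\|_y \le 2\sqrt{hd} + h\beta \le \frac{19}{9}\sqrt{hd}\).
By the first bound in \eqref{eq:dual}, the function \(t \mapsto 1/\|v\|_{y_t}\) is \(\alpha\)-Lipschitz.
Thus \(\|v\|_{y_t} \le (\frac{9}{19} - \frac19)^{-1}\sqrt{hd} \le 2.8\sqrt{hd}\), and both \(\|v\|_{y_t}\) and \(\|w_t\|_{y_t}\) are at most \(R = 3\sqrt{hd}\).

Since \(w_t' = -2h\,b + (1 - 2t)\,h\,\partial_v b\), we have, with everything evaluated at \(y_t\),
\[
L'(t) = \langle b, w_t - v\rangle_{y_t} - \frac{1 - 2t}{2}\,\langle w_t, \partial_v b\rangle_{y_t} + \frac32\,\partial_v\log\det G - \frac{w_t^\top(\partial_v G)w_t}{4h} .
\]
The first term equals \((1 - 2t)\,h\|b\|_{y_t}^2\), because the reversal of the drift has cancelled the derivative of \(F\).
By \eqref{eq:dual} and \eqref{eq:step},
\[
|L'(t)| \le h\beta^2 + \frac{\lambda R^2}{2} + 3\alpha dR + \frac{\alpha R^3}{2h}
= h\beta^2 + \frac92\,h\lambda d + \frac{45}{2}\sqrt{h\alpha^2d^3}
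\le \frac{1}{81} + \frac{1}{18} + \frac52 < 3 . \qedhere
\]
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:smooth}}

\begin{proof}
The function \(q_y(z)\) is locally Lipschitz in \((y,z)\), and its support in \(z\) is bounded, locally uniformly in \(y\).
Hence \(u\) is locally Lipschitz, and we may differentiate under the integral.

Fix \(y\) and a direction \(v\) with \(\|v\|_y = 1\).
All derivatives are taken in \(y\), with \(z\) fixed.
Write \(w = z - y + h\,b(y) = \sqrt{2h}\,G^{-1/2}\xi\), so that \(\xi\) is standard normal when \(z \sim p_y\).
Then
\[
\partial_v s = \frac{w^\top(\partial_v G)w}{2h} + \sqrt{\frac2h}\;\xi^\top a,
\qquad a = G^{1/2}(h\,\partial_v b - v).
\]
By \eqref{eq:dual} and \eqref{eq:step}, the first term has absolute value at most \(2\alpha s\), and \(\|a\| \le 1 + h\lambda \le \frac{82}{81}\).
With \(\eta = (1 - s/(2d))_+\), the product rule gives
\[
\partial_v q_y(z) = \frac1Z\,p_y(z)\,\eta\,S,
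\qquad
S = \left[\frac\eta2\,\partial_v\log\det G - \Bigl(\frac\eta2 + \frac1d\Bigr)\partial_v s\right]\mathbf{1}_{\{s < 2d\}} .
\]
Since \(0 \le \eta \le 1\), we have \(|S| \le 7\alpha d + 3|\xi^\top a|/\sqrt{2h}\).
Therefore, by \eqref{eq:step},
\[
\bigl(\E_{p_y} S^2\bigr)^{1/2} \le 7\alpha d + \frac{3\|a\|}{\sqrt{2h}} \le \frac{0.78 + 2.15}{\sqrt h} \le \frac{3}{\sqrt h} .
\]
Every \(q_y\) has mass one, so \(\int\partial_v q_y(z)\,dz = 0\).
For any \(c\), the Cauchy-Schwarz inequality now gives
\[
(\partial_v u(y))^2 = \left(\frac1Z\,\E_{p_y}\bigl[(g - c)\,\eta\,S\bigr]\right)^2
\le \frac{\E_{p_y}S^2}{Z}\;\E_{q_y}(g - c)^2
\le \frac{36}{h}\,\E_{q_y}(g - c)^2 .
\]
Taking the supremum over \(v\) completes the proof.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The mixing time theorem for \MAMLA{} follows from a Poincar\'e inequality for the target and two first-derivative estimates for the proposal.
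The parameters \(\mu\) and \(\nu\) enter only through Lemma~\ref{lem:PI}.
Under \((\mathbf{A}_1)\)--\((\mathbf{A}_3)\), Theorem~\ref{thm:main} therefore holds with any constant for which \eqref{eq:PI} is valid, and a better Poincar\'e inequality for a particular target immediately improves the mixing time.
The factor \(d^3\) comes only from Lemma~\ref{lem:accept}, since the proof of Lemma~\ref{lem:smooth} uses only bounds on \(h\alpha^2d^2\) and \(h\lambda\).
We have not addressed whether this factor can be reduced.

\appendix

\section{Addendum: regularity}
\label{app}

The assumptions only require \(f\) to be differentiable and \(\phi\) to be thrice differentiable.
We check that this is enough for Section~\ref{sec:proofs}.

By \eqref{eq:sc}, the derivative of \(H\) is locally bounded, so \(G\) is differentiable and locally Lipschitz.
By \((\mathbf{A}_2)\), \(f\) is convex and locally semiconcave.
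Hence \(\nabla f\) is locally Lipschitz, and \(0 \preceq \nabla^2 f \preceq \lambda H\) almost everywhere.
Since \(G\) is continuous, \(b\) has Lipschitz constant at most \(\lambda + o(1)\) for the norm \(\|\cdot\|_y\) on balls shrinking to any given \(y\).
The last bound in \eqref{eq:dual} therefore holds whenever the directional derivative exists.
The other relations in \eqref{eq:dual} hold everywhere.

In Lemma~\ref{lem:accept}, the functions \(t \mapsto b(y_t)\) and \(L\) are Lipschitz.
The bound on \(L'\) holds for almost every \(t\), which suffices.
In Lemma~\ref{lem:smooth}, the map \(t \mapsto t_+^2\) is \(C^1\).
By dominated convergence, the computation is valid at each \(y\) where \(b\) is differentiable, hence almost everywhere.

Finally, in the case \(\mu > 0\) of Lemma~\ref{lem:PI}, fix an open convex set whose closure lies in \(\intK\).
Apply Proposition~\ref{prop:BL} on this set to \(V = \mu\phi + W\), where \(W\) is a mollification of the convex function \(f - \mu\phi\), so that \(\nabla^2 V \succeq \mu H\).
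Let the mollification radius tend to zero, and then let the set increase to \(\intK\).
This gives \eqref{eq:PI} with \(\CP = 1/\mu\).

\end{document}
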